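# Distributed Private Data Analysis: The Cost of Choosing *What* Before *How*

Claude

*Autonomous unpublished manuscript*

## Abstract

Beimel, Nissim, and Omri asked whether a differentially private protocol can outperform the *natural paradigm*, in which one selects a differentially private function and then evaluates it securely. Their separation requires the selected function to be symmetric, and it disappears without this requirement. We compare the two approaches for arbitrary functions. As in their work, there are $n$ honest-but-curious, computationally unbounded parties with a common output, and coalitions have size at most $t$.

- For every constant $\varepsilon\le 1$ and every $t\le c_\varepsilon n$, we give a promise problem that an $\varepsilon$-private protocol solves with $3n$ messages, while the natural paradigm needs $\Omega(nt)$ channels. The lower bound allows any number of rounds, any constant privacy parameter, and statistical errors $o(1/n^2)$. The gap in channels is the largest possible, up to a constant. For $t=\Theta(n)$ it is $O(n)$ bits against $\Omega(n^2)$ channels.
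- For $8\varepsilon n\le t<n/2$, the natural paradigm reproduces every $\varepsilon$-private protocol with $m$ channels, up to statistical distance $e^{-t/6}$, using $4m+n$ channels and privacy parameter $5\varepsilon n/t$.
- For $n/2\le t\le 0.99n$, the approaches differ in accuracy, already for binary sum. Private protocols are known to achieve error $O(1/\varepsilon)$. For $n^{-1/2}\le\varepsilon\le1$ and statistical errors $o(1/n^2)$, the natural paradigm has error $\Omega(\sqrt n/\varepsilon)$, however much it communicates.

**Keywords.** Differential privacy, secure function evaluation, message complexity, private information retrieval.

## 1 Introduction

Suppose that $n$ parties want to analyze their joint data while guaranteeing differential privacy [11] against every small coalition. A modular solution first chooses a differentially private function $\hat f$ and then runs a protocol for secure function evaluation (SFE) of $\hat f$. Beimel, Nissim, and Omri [4] call this the *natural paradigm*. It asks for more than privacy requires, since a coalition must learn nothing beyond $\hat f$. The question raised in [4] is whether this has a price.

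Their evidence concerns the sum of $n$ bits. Randomized response achieves error $O(\sqrt n/\varepsilon)$ with $2n$ messages, whereas secure evaluation of a *symmetric* approximation takes $\Omega(nt)$ messages. As they point out, symmetry is essential here. If $\hat f$ lists all the randomized responses, then randomized response is itself a secure evaluation of $\hat f$.

This is a general obstacle to a separation. Whatever a protocol leaks, one can try to declare it part of the output. A lower bound for the natural paradigm must therefore cover *every* private function from which the desired answer can be extracted. We prove such lower bounds, and we also identify a range of parameters in which enlarging the output always works.

### 1.1 Our Underlying Model

We use the information-theoretic model of [4], with finite input and message alphabets. The parties are honest-but-curious, have private point-to-point channels, and all obtain the same output. A protocol is *$(t,\varepsilon)$-differentially private* if the view of any $t$ parties is $\varepsilon$-differentially private in the other inputs. It is *$(t,\varepsilon,\delta)$-natural* if its output is $(\varepsilon,\delta)$-differentially private and the view of any $t$ parties can be simulated from their inputs and the output, up to distance $\delta$. The answer to a task may be any function of this output.

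We count the *channels* that a protocol ever uses. In the fixed-communication protocols of [4], each of these channels is used in every run, so a lower bound on channels is a lower bound on messages. We make no claim about the number of messages when the communication pattern is random.

### 1.2 Our Results

Our main result separates the two paradigms without any symmetry assumption.

**Theorem 1.1.** *Fix constants $0<\varepsilon\le1$ and $\varepsilon'\ge0$, and let $\delta=o(1/n^2)$. There are $c=\Omega(\varepsilon^4)$ and $k=O(1/\varepsilon^2)$ such that, for all large $n$ and all $1\le t\le cn$, some promise problem with values in $\{0,\dots,k\}$ has the following properties.*

1. *A four-round, fixed-communication, $(t,\varepsilon)$-differentially private protocol solves it within error $k/100$ with probability at least $0.98$. It sends at most $3n$ messages of $O(n/t)$ bits each.*
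2. *Every $(t,\varepsilon',\delta)$-natural protocol with at most $n(t+1)/80$ channels errs by at least $k/4$ with probability at least $0.49$, on some input satisfying the promise.*

With an honest majority, $O(nt)$ channels suffice for SFE of any function, since the inputs can be shared among $2t+1$ parties. Any protocol whose common output depends on the inputs needs $n-1$ channels. So the factor $\Theta(t)$ cannot be improved. If a constant advantage over guessing is enough, the separation extends to $t=\Theta(\varepsilon^2n)$ (Remark 4.6).

Some restriction on $t$ in terms of $\varepsilon$ is necessary.

**Theorem 1.2.** *Let $8\varepsilon n\le t<n/2$. Let $\Pi$ be an $\ell$-round, $(t,\varepsilon)$-differentially private protocol with $m$ channels and uniformly distributed random tapes. There is a fixed-communication $(t,5\varepsilon n/t,0)$-natural protocol with $O(\ell)$ rounds and at most $4m+n$ channels such that, on every input, one field of its output is within statistical distance $e^{-t/6}$ of the output of $\Pi$.*

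This transformation does not control message length or running time. We do not determine what happens for $t$ between $\Theta(\varepsilon^2n)$ and $8\varepsilon n$.

Once the honest majority is lost, the paradigms separate again.

**Theorem 1.3.** *Let $n$ be large enough, $t\ge n/2$, $n^{-1/2}\le\varepsilon\le1$, and $\delta\le10^{-6}/n^2$. Every $(t,\varepsilon,\delta)$-natural protocol for the sum of $n$ bits errs by more than $\sqrt n/(100\varepsilon)$ with probability more than $1/3$, on some input.*

Known private protocols have error $O(1/\varepsilon)$ for all $t\le0.99n$ (Remark 6.3). It is concluded in [4] that simultaneous design brings no benefit for constant-round summation with error $o(\sqrt n)$. Theorem 1.3 shows that this conclusion needs an honest majority.

### 1.3 Techniques

Following [4], call a party *lonely* if it has at most $t$ neighbors. Its neighbors see its whole conversation, so they know how likely that conversation is under each of its possible inputs. We show that in a natural protocol these likelihood ratios are essentially determined by the output. As a result, the *entire* transcript says almost no more about the lonely inputs than the output does. In effect, all questions put to lonely parties are public.

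Differential privacy requires only that any $t$ of these questions be harmless. Our protocol exploits this difference. A reader runs private information retrieval against many lonely parties, each of which returns one noisy bit. If the questions are public, they must be nearly independent of the reader's index, and then the answers carry too little information about the requested entry.

For Theorem 1.2, we write the strategy of each lonely party as a mixture of a strategy that ignores the input and a rarely used, more informative one. The few parties that use the second strategy form a legal coalition, so their conversations can be published. For Theorem 1.3, we show that the output's estimates of different input bits are almost uncorrelated.

### 1.4 Related Work

The closest work is [4], whose bound for symmetric functions builds on Chor and Kushilevitz [9]. We take from [4] the notion of a lonely party, the product formula for transcripts, and the observation that lonely parties are locally private. Chan, Shi, and Song [6] removed the dependence on the number of rounds from the summation bounds of [4] and extended them to approximate privacy. Those bounds apply to both paradigms alike. Other works gain efficiency by allowing differentially private leakage [20, 22]. To our knowledge, no earlier message separation holds against secure evaluation of all private functions.

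The accuracy bounds in [15, 18, 21] concern two parties, or coalitions of size $n-1$. There the whole transcript is private and can be made the output, so the paradigms coincide. In the hybrid model studied in [3], a small curator cooperates with local randomizers, but a referee sees all of their communication. Our protocol depends on no coalition seeing all the questions.

Kilian's study of two-party randomized functions [19] gives a product condition on output probabilities that is necessary for secure evaluation. Sections 4 and 6 develop robust multiparty forms of this idea. For $\delta=0$, a bound like Theorem 1.3 follows quickly from that condition; our proof also handles statistical errors.

Our protocol combines known tools: private information retrieval [8] in its form for coded data [12], algebraic-geometry secret sharing [7], and randomized response [23] applied to a one-bit hash [2]. Decompositions of local randomizers like the one in Section 5 appear in [1, 17].

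### 1.5 Organization

Section 2 gives the definitions. Section 3 presents the separating problem and its protocol, and Section 4 proves the matching lower bound. Sections 5 and 6 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

**Notation.** We write $\mathrm{SD}$ for statistical distance. For a vector $x$, we write $x_T$ for its restriction to $T$ and $x_{-i}$ for the vector without its $i$th entry. Two vectors are *neighbors* if they differ in one entry. Every input domain has a default element, denoted $0$. Throughout, $1\le t<n$.

### 2.1 Private Protocols and Natural Protocols

Parties $p_1,\dots,p_n$ have inputs $x_1,\dots,x_n$ and independent random tapes, drawn from finite sets. They communicate for finitely many synchronous rounds, and all of them output the same value $O$. Its distribution on input $x$ is denoted $P_x$. The view $\mathrm{View}_T$ of a coalition $T$ consists of its inputs, tapes, and received messages. In particular, it determines $O$.

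A *channel* is a pair of parties that communicate in some execution. A party is *lonely* if it belongs to at most $t$ channels, and *popular* otherwise. A protocol with $m$ channels has at most $2m/(t+1)$ popular parties.

**Definition 2.1** ([4]). A protocol is *$(t,\varepsilon)$-differentially private* if
$$\Pr_x[\mathrm{View}_T=v]\le e^\varepsilon\Pr_{x'}[\mathrm{View}_T=v]$$
for every $T$ of size at most $t$, every $v$, and all neighbors $x,x'$ with $x_T=x'_T$.

**Definition 2.2.** A protocol is *$(t,\varepsilon,\delta)$-natural* if:

1. $P_x(G)\le e^\varepsilon P_{x'}(G)+\delta$ for all neighbors $x,x'$ and all sets $G$ of outputs.
2. For every $T$ of size at most $t$ there is a randomized map $S_T$ such that, on every input $x$, the pairs $(O,\mathrm{View}_T)$ and $(O,S_T(x_T,O))$ are within distance $\delta$.

Suppose a protocol evaluates an $(\varepsilon,\delta_0)$-differentially private function with statistical security error $\sigma$. By the triangle inequality, it is natural with $\delta=\delta_0+2e^\varepsilon\sigma$. The case $\delta=0$ is the perfectly secure evaluation of a purely private function considered in [4]. For promise problems, both definitions apply to all inputs, and only accuracy is subject to the promise.

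### 2.2 Basic Observations

Integrating the first condition of Definition 2.2 over level sets gives, for neighbors $x,x'$ and any $\varphi$ with values in $[0,1]$,
$$\mathbb E_{P_x}[\varphi]\le e^\varepsilon\,\mathbb E_{P_{x'}}[\varphi]+\delta.\tag{1}$$

The *local transcript* $C_i$ lists the messages sent and received by $p_i$, followed by the output. The *transcript* is $C=(C_1,\dots,C_n)$. Let $\alpha_i(c_i,y)$ be the probability that $p_i$, on input $y$, produces the outgoing messages and the output in $c_i$ when it is given the incoming messages in $c_i$. Since the tapes are independent, every consistent transcript $c$ satisfies the product formula
$$\Pr_x[C=c]=\prod_{i=1}^n\alpha_i(c_i,x_i).\tag{2}$$
Summing over the rest of the transcript gives
$$\Pr_x[C_i=c_i]=\alpha_i(c_i,x_i)\,\beta_i(c_i,x_{-i})\tag{3}$$
for some function $\beta_i$. The same formulas hold for prefixes of transcripts, and when a set of parties is regarded as a single party.

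## 3 A Separating Example: Sums of Looked-Up Bits

Our problem is a binary sum in which no party holds a summand. Each summand is an entry of a table. One party knows the index, and many others store an encoding of the table.

### 3.1 The Lookup Sum Function

Let $\mathbb F$ be the field with $1024$ elements. We need the following standard codes.

**Lemma 3.1.** *For every $t\ge1$ there are disjoint sets $I,E$ with $|I|=t$ and $|E|=M\le512t$, and linear spaces $V\subseteq V'$ of functions from $I\cup E$ to $\mathbb F$, such that:*

1. *On any $t+1$ points, the functions of $V$ take all possible tuples of values.*
2. *The product of two functions of $V$ lies in $V'$.*
3. *Distinct functions of $V'$ differ on at least $M/2$ points of $E$.*

**Proof.** For every $N=32^w$ with $w\ge1$, the tower of Garcia and Stichtenoth [13] contains a function field over $\mathbb F$ with genus at most $N$ and at least $31N$ rational places. Take the least such $N\ge t$, so that $N\le32t$. Let $M=16N$, and choose disjoint sets $I,E,\{\infty\}$ of rational places.

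Let $V$ and $V'$ be the Riemann–Roch spaces of $4N\cdot\infty$ and $8N\cdot\infty$, evaluated on $I\cup E$. The first property follows from the Riemann–Roch theorem, because $4N-(t+1)$ is at least twice the genus. The second is immediate. The third holds because a nonzero function in the second space has at most $8N$ zeros. ∎

Fix integers $k,b\ge1$ with $n\ge1100kt$. Let $s$ be the largest multiple of $M$ with $k(s+1)\le n$. Then
$$n/2\le ks\le n.$$
Form $k$ disjoint groups, each with one *reader* and $s$ *holders*. The remaining parties have only the default input. Assign to each holder $p_i$ a point $e_i\in E$, using every point $s/M$ times in each group.

A *table* is an array $D\in\{0,1\}^{I\times[b]}$. For each table, fix $f_1,\dots,f_b\in V$ with $f_r(u)=D_{u,r}$ for all $u\in I$. The *symbol* of $D$ at holder $p_i$ is $(f_1(e_i),\dots,f_b(e_i))\in\mathbb F^b$.

**Definition 3.2** (Lookup sum). Each reader has an input in $I\times[b]$, and each holder has an input in $\mathbb F^b$. The joint input is *valid* if, for each group $a$, there is a table $D^a$ such that at least $9s/10$ of the group's holders hold their symbol of $D^a$. If $j_a$ is the input of the reader of group $a$, then
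$$\mathrm{LSUM}_{k,b}(x)=\sum_{a=1}^k D^a_{j_a}.$$

Distinct tables have different symbols at $s/2$ or more holders of a group, so $D^a$ is unique.

### 3.2 A Protocol with $3n$ Messages

Let $0<\varepsilon\le1$, and fix a rational $\rho$ with $\varepsilon/3\le\rho\le\tanh(\varepsilon/2)$. Let $\mathrm{flip}(y)$ equal the bit $y$ with probability $(1+\rho)/2$, and $1-y$ otherwise. Note that $(1+\rho)/(1-\rho)\le e^\varepsilon$.

1. A reader with input $(u,r^*)$ picks $g_1,\dots,g_b\in V$ uniformly, subject to $g_{r^*}(u)=1$ and $g_r(u)=0$ for $r\ne r^*$. To each holder $p_i$ in its group it sends $q_i=(g_1(e_i),\dots,g_b(e_i))$ and an independent, uniformly random $\mathbb F_2$-linear map $\chi_i:\mathbb F\to\mathbb F_2$.
2. Holder $p_i$ returns the bit $y_i=\mathrm{flip}(\chi_i(\langle q_i,x_i\rangle))$.
3. The reader of group $a$ finds $\hat F\in V'$ that maximizes the number of its holders with $y_i=\chi_i(\hat F(e_i))$. It sets $\hat v_a=1$ if $\hat F(u)=1$, and $\hat v_a=0$ otherwise. It sends $z_a=\mathrm{flip}(\hat v_a)$ to $p_1$.
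4. Party $p_1$ sends $z=\sum_az_a$ to everyone. The estimate is $(z-(1-\rho)k/2)/\rho$.

There are at most $2ks+k+n-1\le3n$ messages, each of $O(b+\log k)$ bits, and the communication pattern is fixed.

**Theorem 3.3.** *The protocol is $(t,\varepsilon)$-differentially private. There is an absolute constant $\kappa\ge1100$ such that, if $n\ge\kappa k(t+\ln k)/\varepsilon^2$, then on every valid input:*

- *with probability at least $0.99$, we have $\hat v_a=D^a_{j_a}$ for all $a$;*
- *with probability at least $0.98$, the error is at most $6\sqrt k/\varepsilon$.*

**Proof.** *Privacy.* Fix a coalition $T$ of size at most $t$. First change the input of a holder $p_i\notin T$. Once the tapes of all other parties are fixed, the view of $T$ is a function of $y_i$. Each value of $y_i$ has probability $(1\pm\rho)/2$, so the probability of a view changes by a factor of at most $e^\varepsilon$.

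Next change the input of the reader of group $a$, assumed to be outside $T$. Fix the tapes of $T$ and of all parties outside the group. The view of $T$ is then a function of $z_a$ and of the queries that this reader sends to $T$. These queries involve at most $t$ points of $E$, so by Lemma 3.1(1) their distribution does not depend on $(u,r^*)$. Conditioned on them, each value of $z_a$ has probability between $(1-\rho)/2$ and $(1+\rho)/2$. The ratio is again at most $e^\varepsilon$.

*Accuracy.* Fix a group, the functions $f_r$ of its table $D$, and the reader's functions $g_r$. The function $F=\sum_rf_rg_r$ lies in $V'$, and $F(u)=D_{u,r^*}$. A holder with the correct symbol has $\langle q_i,x_i\rangle=F(e_i)$. For $F'\in V'\setminus\{F\}$, define
$$Y_i=\mathbf 1[y_i=\chi_i(F(e_i))]-\mathbf 1[y_i=\chi_i(F'(e_i))].$$
These variables are independent and lie in $[-1,1]$.

The map $\chi_i$ separates two distinct field elements with probability $1/2$. Hence a correct holder has $\mathbb EY_i=\rho/2$ if $F(e_i)\ne F'(e_i)$, and $Y_i=0$ otherwise. At least $0.4s$ correct holders are of the first kind. The at most $0.1s$ incorrect holders have $\mathbb EY_i\ge-\rho/2$. So $\sum_i\mathbb EY_i\ge0.15\rho s$, and Hoeffding's inequality gives
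$$\Pr\Big[\sum_iY_i\le0\Big]\le e^{-\rho^2s/100}.$$
Since $|V'|\le1024^M\le e^{7M}$, we get $\Pr[\hat F\ne F]\le e^{7M-\rho^2s/100}$. For large enough $\kappa$ this is at most $1/(100k)$, which proves the first claim.

Given the bits $\hat v_a$, the estimate has mean $\sum_a\hat v_a$. By Hoeffding's inequality, it is within $2\sqrt k/\rho\le6\sqrt k/\varepsilon$ of this mean except with probability $2e^{-8}<0.01$. ∎

## 4 Lower Bounds for Natural Protocols with Few Channels

Throughout this section, $\Pi$ is a $(t,\varepsilon,\delta)$-natural protocol. Here $\varepsilon\ge0$ is arbitrary and unrelated to the parameter of Section 3.

**Main steps of the proof.** Section 4.1 shows that the conversation of a lonely party can be simulated from the output alone, and deduces that the output determines its likelihood ratios. Section 4.2 passes from one lonely party to all of them. Section 4.3 applies the result to lookup sums.

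### 4.1 The Conversation of One Lonely Party

Set $\eta=4e^\varepsilon\delta$.

**Lemma 4.1.** *Let $A,B$ be coalitions of size at most $t$, and let $i\in A\setminus B$. Let $W$ be a part of the transcript that includes $O$ and is determined by each of $\mathrm{View}_A$ and $\mathrm{View}_B$. Let $K_x(o)$ be the distribution of $W$ on input $x$, conditioned on $O=o$. There are distributions $R(o,x_{A\setminus\{i\}})$ such that, for every $x$,*
$$\mathbb E_{o\sim P_x}\,\mathrm{SD}\big(K_x(o),R(o,x_{A\setminus\{i\}})\big)\le\eta.$$

**Proof.** Restrict the simulators $S_A,S_B$ to $W$, and overwrite the output field of what they produce by $o$. Neither change increases their error. Let $x^0$ be $x$ with its $i$th entry replaced by $0$, and define $R=S_A(x^0_A,o)$.

We have $x^0_B=x_B$. On input $x^0$, both simulators are within $\delta$ of $K_{x^0}(o)$ on average. Thus
$$\varphi(o)=\mathrm{SD}\big(S_A(x_A^0,o),S_B(x_B,o)\big)$$
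has mean at most $2\delta$ under $P_{x^0}$. By (1), its mean under $P_x$ is at most $2e^\varepsilon\delta+\delta$. Under $P_x$, the distribution $S_B(x_B,o)$ is within $\delta$ of $K_x(o)$ on average. The total is at most $\eta$. ∎

Let $p_i$ be lonely. Apply the lemma with $W=C_i$, $A=\{i\}$, and $B$ the set of neighbors of $p_i$ (or any one other party if it has none). We get distributions $R_i(\cdot\mid o)$ that do not depend on any input.

Fix $0<\theta\le1$. For an input $x$ and a local transcript $c_i$ with output $o$, call $(x,c_i)$ *good* if
$$e^{-2\theta}\,\frac{P_x(o)}{P_{x^0}(o)}\ \le\ \frac{\alpha_i(c_i,x_i)}{\alpha_i(c_i,0)}\ \le\ e^{2\theta}\,\frac{P_x(o)}{P_{x^0}(o)}\tag{4}$$
and all four probabilities in (4) are positive. As before, $x^0$ is $x$ with its $i$th entry set to $0$. Call the pair *bad* otherwise.

**Lemma 4.2.** *Let $p_i$ be lonely and fix $x$. If $o\sim P_x$ and $c_i\sim R_i(\cdot\mid o)$, then $(x,c_i)$ is bad with probability at most $9e^\varepsilon\eta/\theta$.*

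**Proof.** Let $Q_x$ be the distribution of $C_i$ on input $x$, and let $\tilde Q_x(c_i)=P_x(o)R_i(c_i\mid o)$. By Lemma 4.1, $\mathrm{SD}(Q_x,\tilde Q_x)\le\eta$.

Let $\mathcal B_x$ be the set of $c_i$ at which $Q_x$ and $\tilde Q_x$ are not both positive and within a factor $e^\theta$ of each other. On this set,
$$|Q_x-\tilde Q_x|\ge(1-e^{-\theta})\tilde Q_x\ge\theta\tilde Q_x/2.$$
Therefore $\tilde Q_x(\mathcal B_x)\le4\eta/\theta$. The same holds for $x^0$, so (1) gives $\tilde Q_x(\mathcal B_{x^0})\le4e^\varepsilon\eta/\theta+\delta$. The union of the two sets has $\tilde Q_x$-probability at most $9e^\varepsilon\eta/\theta$.

Outside this union, (3) and the definition of $\tilde Q$ give
$$\frac{Q_x(c_i)}{Q_{x^0}(c_i)}=\frac{\alpha_i(c_i,x_i)}{\alpha_i(c_i,0)},\qquad\frac{\tilde Q_x(c_i)}{\tilde Q_{x^0}(c_i)}=\frac{P_x(o)}{P_{x^0}(o)},$$
and (4) follows. ∎

### 4.2 The Main Lemma

The lonely parties may have exponentially many joint inputs, so we cannot take a union bound over them in Lemma 4.2. Instead, we compare two executions with the same output and exchange their inputs.

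**Lemma 4.3.** *Let $L$ be a nonempty set of lonely parties, with complement $\bar L$, and let $\zeta=72|L|e^\varepsilon\sqrt\delta$. Run $\Pi$ on a random input $X$ for which $X_L$ and $X_{\bar L}$ are independent.*

1. *If $Y$ is a fresh sample from the conditional distribution of $X_L$ given $O$, then*
$$\mathrm{SD}\big((O,X_{\bar L},X_L),\,(O,X_{\bar L},Y)\big)\le\zeta.$$
2. *With probability at least $1-\zeta$,*
$$\prod_{i\in L}\alpha_i(C_i,X_i)\le e^{(\varepsilon+3)|L|}\prod_{i\in L}\alpha_i(C_i,0).$$

The entries of $X_L$ need not be independent of each other.

**Proof.** Set $\theta=4e^\varepsilon\sqrt\delta$. If $\theta>1$ the lemma is trivial, and the case $\delta=0$ follows by letting $\delta$ decrease to $0$. So assume $0<\theta\le1$.

Let $(X',C')$ be a copy of $(X,C)$ that has the same output $O$ and is conditionally independent of $(X,C)$ given $O$. For $i\in L$, consider the four pairs
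$$(X,C_i),\quad(X',C'_i),\quad(X',C_i),\quad(X,C'_i).$$
We claim that each is within distance $\eta$ of $(X,\tilde C_i)$, where $\tilde C_i\sim R_i(\cdot\mid O)$. For the first two, this is Lemma 4.1. In the last two, the entries are independent given $O$, and the second entry has distribution $\mathbb E[K_X(O)\mid O]$. By convexity, this distribution is within $\eta$ of $R_i(\cdot\mid O)$ on average, which proves the claim.

By Lemma 4.2, each pair is therefore bad with probability at most
$$9e^\varepsilon\eta/\theta+\eta\le10e^\varepsilon\eta/\theta=10e^\varepsilon\sqrt\delta.\tag{5}$$

By (2) and the independence assumption, the distribution of $X_L$ given $C=c$ and $X_{\bar L}$ is
$$\pi_c(y)\ \propto\ \Pr[X_L=y]\prod_{i\in L}\alpha_i(c_i,y_i).$$
It does not depend on $X_{\bar L}$. Suppose that all $4|L|$ pairs are good. Then
$$\frac{\pi_{C'}(X_L)\,\pi_C(X'_L)}{\pi_C(X_L)\,\pi_{C'}(X'_L)}=\prod_{i\in L}\frac{\alpha_i(C'_i,X_i)\,\alpha_i(C_i,X'_i)}{\alpha_i(C_i,X_i)\,\alpha_i(C'_i,X'_i)}\ge e^{-8\theta|L|}.\tag{6}$$
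To see the inequality, substitute (4) for each of the four factors. The terms $\alpha_i(\cdot,0)$ cancel, and so do the ratios of output probabilities, because the two executions have the same output.

Given $(C,C')$, the pair $(X_L,X'_L)$ has distribution $\pi_C\otimes\pi_{C'}$. For any two distributions, $\mathrm{SD}(\nu,\nu')=\mathbb E_\nu[\max(0,1-\nu'/\nu)]$. So (5) and (6) give
$$\mathbb E\,\mathrm{SD}(\pi_C\otimes\pi_{C'},\ \pi_{C'}\otimes\pi_C)\le40|L|e^\varepsilon\sqrt\delta+8\theta|L|=\zeta.$$
Projecting to the first coordinate, $\mathbb E\,\mathrm{SD}(\pi_C,\pi_{C'})\le\zeta$. The average $\mathbb E[\pi_{C'}\mid C]$ is the distribution of $X_L$ given $O$. By convexity, it is within $\zeta$ of $\pi_C$ on average. Hence $(C,X_{\bar L},X_L)$ and $(C,X_{\bar L},Y)$ are within distance $\zeta$, which proves the first part.

For the second part, fix $x$ and $i\in L$, and let $G=\{o:P_x(o)>2e^\varepsilon P_{x^0}(o)\}$. Privacy gives $P_x(G)\le P_x(G)/2+\delta$, so $P_x(G)\le2\delta$. By (4) and (5), except with probability $10e^\varepsilon\sqrt\delta+2\delta$,
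$$\alpha_i(C_i,X_i)\le2e^{\varepsilon+2\theta}\alpha_i(C_i,0)\le e^{\varepsilon+3}\alpha_i(C_i,0).$$
A union bound over $i\in L$ finishes the proof. ∎

### 4.3 Completing the Lower Bound for Lookup Sums

Now let $\Pi$ have the input domains of $\mathrm{LSUM}_{k,b}$. Call a group *quiet* if at most $s/10$ of its holders are popular.

For a quiet group, define the following distribution on its inputs. Choose a table $D$ and an index $J$ uniformly and independently. Give $J$ to the reader, give each lonely holder its symbol of $D$, and give $0$ to each popular holder. These inputs satisfy the promise. For $v\in\{0,1\}$, let $\mathcal D_v$ be this distribution conditioned on $D_J=v$.

**Lemma 4.4.** *Fix a quiet group and all inputs outside it. The output distributions under $\mathcal D_0$ and $\mathcal D_1$ are within distance*
$$\sqrt{\frac{8e^{3\varepsilon}s}{tb}}+217\,s\,e^{2\varepsilon}\sqrt\delta.$$

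**Proof.** Let $\Delta$ be the distance, and let $d=tb$ be the number of table entries. We work with the unconditioned distribution, in which $D_J$ is a uniform bit. There is a $\pm1$-valued function $\sigma$ with
$$\Delta=\mathbb E[\sigma(O)(-1)^{D_J}].$$

Let $L$ be the set of lonely holders in the group. Then $X_L$ and $D$ determine each other, while $X_{\bar L}$ consists of $J$ and constants. So Lemma 4.3 applies, with $\zeta\le72se^\varepsilon\sqrt\delta$. Write $\mu_j(o)=\mathbb E[(-1)^{D_j}\mid O=o]$, and set $\mu_j(o)=0$ for outputs of probability zero. By the first part of that lemma,
$$\Delta\le\mathbb E[\sigma(O)\mu_J(O)]+2\zeta\le\mathbb E|\mu_J(O)|+2\zeta.\tag{7}$$

Next we use the privacy of the reader. For fixed $D,j,j'$, apply (1) to $\varphi=|\mu_j|$, changing the reader's input from $j$ to $j'$. Averaging over $D,j,j'$ gives
$$\mathbb E|\mu_J(O)|\le\frac{e^\varepsilon}{d}\sum_j\mathbb E|\mu_j(O)|+\delta=e^\varepsilon\,\mathbb EZ+\delta,\tag{8}$$
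where
$$Z=\frac1d\sum_j\operatorname{sgn}(\mu_j(O))\,(-1)^{D_j}\in[-1,1].$$

To bound $\mathbb EZ$, consider a reference experiment in which $D$ and $J$ are drawn as before, but the parties in $L$ run $\Pi$ on input $0$. There $O$ is independent of $D$, so $\mathbb E_{\rm ref}[e^{\lambda Z}]\le e^{\lambda^2/(2d)}$ for every $\lambda>0$.

Let $\mathcal G$ be the event in the second part of Lemma 4.3, and let $B=(\varepsilon+3)s$. By (2), each triple $(D,J,C)$ in $\mathcal G$ is at most $e^B$ times as likely in the real experiment as in the reference experiment. By Jensen's inequality,
$$\exp\big(\lambda\,\mathbb E[Z\mathbf 1_{\mathcal G}]\big)\le1+e^{B+\lambda^2/(2d)}\le e^{B+1+\lambda^2/(2d)}.$$
Take $\lambda=\sqrt{2d(B+1)}$. Since $B+1\le4e^\varepsilon s$, we obtain $\mathbb EZ\le\sqrt{8e^\varepsilon s/d}+\zeta$. Together with (7) and (8),
$$\Delta\le\sqrt{8e^{3\varepsilon}s/d}+(e^\varepsilon+2)\zeta+\delta,$$
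which implies the lemma. ∎

**Theorem 4.5.** *Let $\Pi$ be a $(t,\varepsilon,\delta)$-natural protocol for $\mathrm{LSUM}_{k,b}$ with at most $n(t+1)/80$ channels, and set*
$$\gamma=\sqrt{\frac{8e^{3\varepsilon}kn}{tb}}+217\,n\,e^{2\varepsilon}\sqrt\delta.$$
*Every estimate computed from its output errs by at least $k/4$ with probability at least $(1-\gamma)/2$, on some valid input.*

**Proof.** There are at most $n/40\le ks/20$ popular parties, so at least $k/2$ groups are quiet. Give every other group a fixed valid input with the all-zero table. Let $\mathcal A_v$ be the distribution in which the quiet groups draw their inputs independently from $\mathcal D_v$.

The lookup sum is $0$ under $\mathcal A_0$ and at least $k/2$ under $\mathcal A_1$. Pass from $\mathcal A_0$ to $\mathcal A_1$ one quiet group at a time. By Lemma 4.4 and $ks\le n$, the two output distributions are within distance $\gamma$.

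An error below $k/4$ requires an estimate below $k/4$ under $\mathcal A_0$, and above $k/4$ under $\mathcal A_1$. The probabilities of these two events sum to at most $1+\gamma$, so one of them is at most $(1+\gamma)/2$. ∎

**Proof of Theorem 1.1.** With $\varepsilon$ and $\varepsilon'$ as in the statement, take
$$k=\lceil10^6/\varepsilon^2\rceil,\qquad c=\frac{\varepsilon^2}{2\kappa k},\qquad b=\big\lceil8\cdot10^4\,e^{3\varepsilon'}kn/t\big\rceil.$$
For large $n$ and $t\le cn$, Theorem 3.3 applies and gives error at most $6\sqrt k/\varepsilon\le k/100$. Messages have $O(b+\log k)=O(n/t)$ bits. Theorem 4.5, applied with privacy parameter $\varepsilon'$, gives the lower bound with $\gamma\le0.01+o(1)$. ∎

**Remark 4.6.** For $k=1$, Theorem 3.3 covers all $t\le\varepsilon^2n/\kappa$, and the output $z$ equals the looked-up bit with probability at least $1/2+0.49\rho\ge1/2+\varepsilon/7$. A natural protocol as in Theorem 4.5 has worst-case success probability at most $(1+\gamma)/2$. For a constant privacy parameter and $\delta=o(1/n^2)$, a choice of $b=O(n/t)$ makes $\gamma$ an arbitrarily small constant.

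## 5 From Private Protocols to Natural Protocols

In this section we prove Theorem 1.2. Let $\Pi$ be as in its statement, let $L$ and $H$ be its sets of lonely and popular parties, and set $\lambda=t/(2n)$. Then $\varepsilon\le\lambda/4\le1/16$. For an input $x$, let $x^\circ$ be $x$ with all lonely inputs replaced by $0$.

### 5.1 What to Compute

Fix a lonely party $p_i$, and regard its output as its last outgoing message. Call a prefix $h$ of its local transcript *feasible* if it has positive probability on some input.

There is a coalition of size at most $t$ that excludes $p_i$ and sees $h$. So privacy and (3) imply that, for feasible $h$ and every input $y$, the numbers $\alpha_i(h,y)$ and $\alpha_i(h,0)$ are positive and within a factor $e^\varepsilon$. Define $\alpha_i^*$ by
$$\alpha_i(h,y)=(1-\lambda)\,\alpha_i(h,0)+\lambda\,\alpha_i^*(h,y).\tag{9}$$
For feasible $h$,
$$1-\frac{\varepsilon}{\lambda}\ \le\ \frac{\alpha^*_i(h,y)}{\alpha_i(h,0)}\ \le\ 1+\frac{1.1\,\varepsilon}{\lambda}.\tag{10}$$

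The *amplified strategy* of $p_i$ on input $y$ is as follows. After a feasible history $h$, it sends the tuple of messages $a$ with probability $\alpha_i^*(ha,y)/\alpha_i^*(h,y)$.

This is a valid strategy. The numbers sum to $1$, since $\sum_a\alpha_i(ha,y)=\alpha_i(h,y)$ for every $y$. They are positive when $ha$ is feasible, by (10). If $ha$ is infeasible, then (3) gives $\alpha_i(ha,y)=0$ for every $y$, so the number is zero. Thus the amplified strategy has the same possible moves as the original strategy on input $0$. In particular, substituting it for any set of lonely parties in an execution on $x^\circ$ produces only feasible histories.

Define a randomized function $\hat f(x)$ as follows.

1. Put each lonely party in a set $U$ independently with probability $\lambda$. If $|U|>t$, reset $U$ to the empty set.
2. Run $\Pi$ on $x^\circ$, except that each $p_i\in U$ uses its amplified strategy on input $x_i$.
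3. Output $(U,C_U,O)$, where $C_U=(C_i)_{i\in U}$.

**Lemma 5.1.** *The function $\hat f$ is $(5\varepsilon n/t)$-differentially private, and its last field is within distance $e^{-t/6}$ of $P_x$.*

**Proof.** Without the reset, averaging (2) over $U$ and using (9) gives exactly the transcript distribution of $\Pi$ on $x$. The expected size of $U$ is at most $t/2$, so by the Chernoff bound a reset has probability at most $e^{-t/6}$.

By (2), the probability of a possible value $(U,c_U,o)$ of $\hat f(x)$ is
$$\Pr[U]\cdot\prod_{i\in U}\frac{\alpha_i^*(c_i,x_i)}{\alpha_i(c_i,0)}\cdot\Pr_{x^\circ}[C_U=c_U,\ O=o],$$
where the last probability refers to $\Pi$.

Changing a popular input affects only the last factor. The event there is determined by the view of $U$, or of any one other party if $U$ is empty. Since $|U|\le t$, the factor changes by at most $e^\varepsilon$.

Changing a lonely input affects at most one factor of the product. By (10), and since $\varepsilon/\lambda\le1/4$, the change is at most
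$$\frac{1+1.1\,\varepsilon/\lambda}{1-\varepsilon/\lambda}\le e^{2.5\,\varepsilon/\lambda}=e^{5\varepsilon n/t}.\qquad∎$$

### 5.2 How to Compute It

We use the following known result [5, 16]. On a complete network, $2t+1$ parties can evaluate any deterministic function with a finite domain in a constant number of rounds, with perfect security against $t$ honest-but-curious parties.

**Lemma 5.2.** *There is a fixed-communication, perfectly $t$-secure protocol for $\hat f$ with $O(\ell)$ rounds and at most $4m+n$ channels.*

**Proof.** Designate any $2t+1$ parties as *servers*, and call the parties in $H\cup\{p_1\}$ *clients*. Connect $p_1$ to everyone, and connect each popular party to each server. The number of channels is at most
$$n-1+|H|(2t+1)\le n+4m.$$
A server sends a message to another server by splitting it into additive shares and relaying one share through each client. A value is *announced* by sending it to $p_1$, who forwards it to everyone.

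First, $p_1$ draws $U$ and announces it. Each popular party shares its input additively among the servers. For each party outside $U$, every server picks a uniform additive share of a random tape for that party. Here finite sets are identified with cyclic groups.

The rounds of $\Pi$ are then emulated in order. The messages that parties outside $U$ send to $U$ in a round are a deterministic function of the shared values and the earlier announcements. The servers evaluate this function securely and announce the result. Each member of $U$ computes its own messages by the amplified strategy and announces them. At the end, the servers evaluate and announce the output of an emulated party. The announcements determine, and are determined by, a correctly distributed value of $\hat f(x)$. Dummy messages make the communication pattern fixed.

Let $T$ be a coalition of size at most $t$. We show that, given $\hat f(x)$, the distribution of its view depends only on $x_T$.

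*Case I: some client is outside $T$.* The relays then act as private channels. For a message between two servers outside $T$, the coalition sees only independent uniform shares. For any other message, it sees part or all of a fresh sharing of a value that it knows. By perfect security, we may replace the evaluations one after another by a trusted party that reveals only their results.

What remains of the view consists of announcements, additive shares, and the coins that members of $T$ used to draw $U$ or to run amplified strategies. Some server is outside $T$, so the shares are independent of the emulated tapes and of the inputs outside $T$. They can be sampled from $x_T$. Given the announcements, each member's coins are independent of everything else, and are distributed as fresh coins conditioned on producing its own announcements from its own input. They too can be sampled.

*Case II: all clients are in $T$.* The only inputs outside $T$ that are used are those of $U\setminus T$. By the product formula, the probability of a view depends on them only through the factors $\alpha_i^*(c_i,x_i)$. These factors are the same for all views with a given value of $\hat f(x)$, so they cancel when we condition on that value. ∎

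Lemmas 5.1 and 5.2 prove Theorem 1.2.

## 6 Lower Bounds for Binary Sum without an Honest Majority

In this section we prove Theorem 1.3. Let $\Pi$ be a $(t,\varepsilon,\delta)$-natural protocol on bits, with $t\ge n/2$ and $\varepsilon\le1$. Run it on independent bits $X_1,\dots,X_n$, each with mean $q\in(0,1)$. Define
$$\mu_i=\mathbb E[X_i\mid O,X_{-i}].$$
Privacy makes each $\mu_i$ nearly constant, and security makes these variables nearly uncorrelated.

**Lemma 6.1.** $\operatorname{Var}(\mu_i)\le8\varepsilon^2q^2+\delta$.

**Proof.** Fix $X_{-i}$. Let $P_0,P_1$ be the output distributions for $X_i=0,1$, and let $P=(1-q)P_0+qP_1$. By Bayes' rule,
$$\mu_i-q=q(1-q)\,\frac{P_1(O)-P_0(O)}{P(O)}.$$
Let $r$ be the positive part of $\max(P_0,P_1)-e^\varepsilon\min(P_0,P_1)$. Privacy gives $\sum_or(o)\le2\delta$. Since $e^\varepsilon-1\le2\varepsilon$, we have $|P_1-P_0|\le2\varepsilon P+r$.

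Hence $|\mu_i-q|\le2\varepsilon q+w(O)$, where $w=q(1-q)r/P$. We have $0\le w\le1$ and $\mathbb Ew\le\delta/2$. Therefore
$$\mathbb E(\mu_i-q)^2\le8\varepsilon^2q^2+2\,\mathbb Ew^2\le8\varepsilon^2q^2+\delta.\qquad∎$$

**Lemma 6.2.** *For $i\ne j$, we have $|\operatorname{Cov}(\mu_i,\mu_j)|\le22\delta$.*

**Proof.** Partition the parties into coalitions $A\ni i$ and $B\ni j$ of size at most $t$. Let $W$ consist of the messages between $A$ and $B$, together with the output.

Condition on all inputs other than $X_i$ and $X_j$. By Lemma 4.1, there are distributions $R(o)$ such that replacing $W$ by $\tilde W\sim R(O)$ moves $(X_i,X_j,O,W)$ by at most $4e^\varepsilon\delta\le11\delta$ in statistical distance. Define
$$\phi(w)=\mathbb E[X_j\mid W=w],\qquad\psi(o)=\mathbb E_{w\sim R(o)}[\phi(w)],$$
with $\phi=0$ on values of probability zero. Let $\sigma=\operatorname{sgn}(\mu_j-\psi(O))$, which is a function of $(X_i,O)$.

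By (2), applied to the two parties $A$ and $B$, the bits $X_i$ and $X_j$ are independent given $W$. So $\mathbb E[\sigma\cdot(X_j-\phi(W))]=0$. On the other hand,
$$\mathbb E[\sigma\cdot(X_j-\phi(\tilde W))]=\mathbb E[\sigma\cdot(\mu_j-\psi(O))]=\mathbb E|\mu_j-\psi(O)|.$$
The integrand lies in $[-1,1]$, so $\mathbb E|\mu_j-\psi|\le22\delta$.

Now remove the conditioning. Then $\psi$ is a function of $(O,X_{-i})$, so $\mathbb E[(X_i-\mu_i)\psi]=0$. Also $\mathbb E[X_i\mu_j]=\mathbb E[X_iX_j]=q^2$. Thus
$$|\operatorname{Cov}(\mu_i,\mu_j)|=|\mathbb E[(X_i-\mu_i)\mu_j]|=|\mathbb E[(X_i-\mu_i)(\mu_j-\psi)]|\le22\delta.\qquad∎$$

**Proof of Theorem 1.3.** Let $S=\sum_iX_i$ and $q_0=1/(100\varepsilon\sqrt n)\le1/100$, and consider $q\in[q_0,5q_0]$. We have $\mathbb E[S\mid O]=\mathbb E[\sum_i\mu_i\mid O]$. By the two lemmas,
$$\operatorname{Var}(\mathbb E[S\mid O])\le\operatorname{Var}\Big(\sum_i\mu_i\Big)\le8n\varepsilon^2q^2+23n^2\delta\le9n\varepsilon^2q^2,$$
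where the last step uses $n\varepsilon^2q^2\ge10^{-4}$.

For any set $G$ of outputs, differentiating the input distribution and applying the Cauchy–Schwarz inequality gives
$$\Big|\frac{d}{dq}\Pr_q[O\in G]\Big|=\frac{|\operatorname{Cov}(\mathbf 1_G(O),\,\mathbb E[S\mid O])|}{q(1-q)}\le\frac{3\varepsilon\sqrt n}{2(1-q)}\le2\varepsilon\sqrt n.$$
So the output distributions at $q_0$ and $5q_0$ are within distance $0.08$.

Let $\tau=nq_0=\sqrt n/(100\varepsilon)$. By Chebyshev's inequality, $S<2\tau$ with probability at least $1-1/\tau$ at $q_0$, and $S>4\tau$ with probability at least $1-5/\tau$ at $5q_0$.

Suppose that on every input the estimate errs by more than $\tau$ with probability at most $1/3$. Then it exceeds $3\tau$ with probability at most $1/3+1/\tau$ at $q_0$, and with probability at least $2/3-5/\tau$ at $5q_0$. Since $\tau\ge\sqrt n/100$, the difference is more than $0.08$ for large $n$. This is a contradiction. ∎

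**Remark 6.3.** For comparison, we recall the known private protocol based on distributed noise [10, 14]. Each party adds to its bit the difference of two independent negative binomial variables with shape $1/(n-t)$ and parameter $e^{-\varepsilon}$. The parties then add their noisy values modulo a large integer, using the protocol of [9], which is perfectly secure for every $t<n$. A coalition learns only the noisy sum of the other parties. Any $n-t$ noise terms add up to discrete Laplace noise, so the protocol is $(t,\varepsilon)$-differentially private. With constant probability, its error is $O\big(\sqrt{n/(n-t)}\,/\varepsilon\big)$.

This protocol is not natural, because a coalition knows its own part of the noise. Theorem 1.3 shows that for $n/2\le t\le0.99n$, no change of protocol or enlargement of the output can make it natural while keeping its privacy and accuracy.
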